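# The Price of a Short Sweep: Lower Bounds on Block Scale Ranges under Element Format Redesign

Claude

*Autonomous unpublished manuscript*

## Abstract

ScaleSweep (Lin and Wan, 2026) shows that the search for an NVFP4 block scale can stop at $12/7$ times the AbsMax scale without loss. We call such a factor a *ceiling*, and ask how far it can be lowered by redesigning the symmetric element codebook.

With E4M3 scales, the halving argument behind $12/7$ cannot be beaten. Consider blocks of at least 8 entries and any codebook of 3 to 9 bits whose dynamic range is at least about half that of the integer format. Its ceiling under weighted mean square error (WMSE) is at least $4/(1+2h)$, where $h$ is the first level above $1/2$ and the top level is 1. In particular, a WMSE ceiling of $12/7$ forces the same hole $(1/2,2/3)$ that FP4 has.

Other scale formats can avoid the hole, but at a price. For uniform data, high resolution, and block size much larger than the bit width, a ceiling $c\le2$ multiplies the maximum error of the integer format by at least $2(1-1/c)/\log_2c$. With real scales this is attained at every $c=2^{1/k}$, and for all $1<c\le7/5$ the exact factor for mean square error (MSE) is $(1+0.0350\ldots/c)^3$.

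## 1 Introduction

Low-bit inference for large language models relies on block formats, in which a few elements share one scale. NVFP4 pairs 16 FP4 elements with an FP8 E4M3 scale. The default AbsMax rule maps the largest entry of a block to the largest level, but trying further scales reduces the error (Cook et al., 2025; Gupta et al., 2026). Activations are quantized at run time, so the range of scales tried must be short.

Lin and Wan (2026) give this range a guarantee. Doubling a small FP4 level gives another FP4 level, so any scale above $12/7$ times the AbsMax scale can be halved without increasing the loss. This is the one end of their range that holds for all weights and block sizes. They also remark that a factor of 2 follows for other formats.

Halving is only one sufficient condition. A codebook that reproduces itself under a smaller dilation could allow a much shorter sweep, and different blocks could even use different dilations. We therefore prove converses: a short sweep forces self-similarity, and self-similarity uses up levels. With E4M3 scales the obstruction is arithmetic, and comes from the primes in the significands $8,\dots,15$. With arbitrary scales it is geometric, and leads to an extremal problem on nested partitions.

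Our contributions are as follows:

- For E4M3 scales and block size at least 8, we show that no symmetric $b$-bit codebook with $3\le b\le9$ and dynamic range at least $2^{b-2}$ improves on the halving bound under WMSE (Theorem 4.2).
- For arbitrary scale formats, we bound the maximum error and the MSE that a given ceiling forces, *after* the scale has been optimized. The bounds are for uniform data at high resolution, with block size much larger than the bit width (Theorem 4.6).
- For real scales, we construct codebooks that attain the first bound at every $c=2^{1/k}$ and the second for all $1<c\le7/5$ (Theorem 4.7).

## 2 Related Work

**Scale search.** The closest work is Lin and Wan (2026), whose halving argument we reuse in Lemma 4.1. Gupta et al. (2026) make the halving observation informally and choose their range empirically. H-Scale (Yu et al., 2026) and OSFP4 (Ben David et al., 2026) also search local E4M3 neighborhoods, and the Qwantize documentation derives data-dependent bounds. Exact algorithms for real scales are given by Idelbayev et al. (2021), Amboage et al. (2026), and Wei et al. (2026), who also prove running-time lower bounds. These works take the codebook as given. Zadeh and Constantinides (2026) optimize the codebook, but do not constrain the scale range. We know of no earlier lower bound on the trade-off between the two.

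**Nested partitions.** De Bruijn and Erdős (1949) showed that successive refinements of a circle must infinitely often have a largest gap of at least $1/\ln2-o(1)$ times the mean gap. Li (2020) found the optimal MSE penalty, $3/(8\ln^32)\approx1.126$, for asymptotically scale-invariant multi-resolution quantizers. In our problem nesting must be derived and is only approximate. All resolutions also share one budget of levels, which changes the constants. Our proof uses the classical rate–distortion balance of high-resolution quantization (Panter and Dite, 1951). It also bounds sums of logarithmic subtree sizes, a quantity studied for search trees by Fill (1996).

## 3 Preliminary

### 3.1 Notation

A *codebook* is a set of magnitudes $G=\{0=g_0<g_1<\dots<g_K=1\}$, used with a sign bit. It has $b$ bits if $K\le2^{b-1}-1$, and its dynamic range is $1/g_1$. The integer format is $\{j/K\}_{j=0}^K$, and FP4 is $\{0,1,2,3,4,6,8,12\}/12$.

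By symmetry we consider only nonzero blocks $\mathbf x\in[0,\infty)^n$. Let $d(y,H)$ be the distance from $y$ to a set $H$. For weights $\mathbf w\ge0$, define

$$\mathcal L(s)=\sum_iw_i\,d(x_i,sG)^2,\qquad s_{\rm base}=\max_ix_i .$$

The MSE objective is the case $\mathbf w=\mathbf 1$.

A *scale set* is any $\mathcal S\subseteq(0,\infty)$ containing 1. We model E4M3 by

$$\mathcal S_8=\{m2^e: m\in\{8,\dots,15\},\ e\in\mathbb Z\}.$$

The unbounded exponent only removes overflow and underflow. Our witnesses for $\mathcal S_8$ exhibit a scale in $\{8,\dots,15\}$ that beats every smaller one, so they apply to the finite format too.

### 3.2 Sweep Ceilings

A number $c$ is an **MSE ceiling** for $(G,\mathcal S,n)$ if, for every block and every $s\in\mathcal S$, some $s'\in\mathcal S$ satisfies

$$s'\le c\,s_{\rm base}\quad\text{and}\quad\mathcal L(s')\le\mathcal L(s)$$

with $\mathbf w=\mathbf 1$. It is a **WMSE ceiling** if this holds for all weights. Every WMSE ceiling is an MSE ceiling.

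The block $(1,g_1,0,\dots,0)$ has zero MSE only at $s=s_{\rm base}=1$. A lossless range $[c_0s_{\rm base},c\,s_{\rm base}]$ therefore has $c_0\le1$. Hence a lower bound on $c$ also bounds the multiplicative width of the range.

## 4 Method

### 4.1 E4M3 Block Scales

**Ceiling Upper Bound.** The halving argument extends to any dilation.

**Lemma 4.1.** *Let $\lambda>1$. Suppose that $\mathcal S/\lambda\subseteq\mathcal S$ and that $\lambda g\in G$ for every level $g\le1/\lambda$. If $h$ is the least level above $1/\lambda$, then $2/(h+1/\lambda)$, which is less than $\lambda$, is a WMSE ceiling for every $n$.*

For $\lambda=2$ the ceiling is $4/(1+2h)$, which equals $12/7$ for FP4. This gives the factor 2 for integer and floating-point formats.

That factor does not hold for general codebooks. If no other pair of levels has the ratio $g_2/g_1$, then the block $(g_1,g_2,0,\dots,0)$ is exact only at $s=1$, and every ceiling is at least $1/g_2$.

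**Ceiling Lower Bound.** The converse assumes no self-similarity.

**Theorem 4.2.** *Let $\mathcal S=\mathcal S_8$, $n\ge8$ and $3\le b\le9$. Let $G$ be any $b$-bit codebook with $g_1\le2^{2-b}$, and let $h$ be its least level above $1/2$. Then every WMSE ceiling is at least $4/(1+2h)$, and every MSE ceiling is at least $1/h$.*

By Lemma 4.1, the WMSE bound is exact whenever the levels up to $1/2$ double into $G$. Thus a WMSE ceiling $c<2$ can be obtained only by leaving the interval $(1/2,\,2/c-1/2)$ empty. Optimizing the scale does not repair this hole.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, suppose that $12/7$ is a WMSE ceiling. Then $G$ has no level in $(1/2,2/3)$. For $n=16$ and unit weights, some block has $\mathcal L(s)\ge(7/120)^2s_{\rm base}^2$ for every $s\in\mathcal S_8$.*

For comparison, INT8 with the AbsMax scale rounded up always has loss at most $16\,(9/2032)^2s_{\rm base}^2$. An 8-bit format covered by the corollary is therefore more than ten times worse in the worst case.

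### 4.2 Arbitrary Block Scales

Theorem 4.2 depends on the scale format. Consider the 4-bit codebook with nonzero levels $2^{-j/4}$ for $j\in\{0,1,2,4,6,8,10\}$. With E4M3 scales, its WMSE ceilings exceed $1.65$. With the equally numerous logarithmic scales $2^{\mathbb Z/8}$, Lemma 4.1 with $\lambda=\sqrt2$ gives a ceiling below $1.30$. We now bound what any change of scale format can achieve.

Let $z=1.7209\ldots$ be the root above 1 of $e^{z+2}=24z$, and set

$$F=\frac{z+2}{3z^{1/3}}=1.03500\ldots,\qquad \Phi(c)=F\Big(1-\frac{\ln^2c}{12}\Big),$$

$$R_\infty(c)=\frac{2(1-1/c)}{\log_2c},\qquad R_2(c)=\min\Big\{1+\frac{F-1}{c},\ \Phi(c)\Big\}^3 .$$

**Forced Self-Similarity.** Although each block may use its own dilation, one dilation serves almost all levels once $n\gg\ln K$.

**Lemma 4.4.** *Let $c$ be an MSE ceiling for $(G,\mathcal S,n)$ with $n\ge2$, and let $a\in G$ with $0<a<1/c$. For some $\lambda\in[1/(ca),1/a]$, at most $K\ln K/(n-1)$ levels $g\le a$ have $\lambda g\notin G$.*

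**Cost of Self-Similarity.** The next lemma is stated on an interval of general length $T$.

**Lemma 4.5.** *Let $1<\lambda\le3$ and $0<A\le T$. Let $H\subset[0,\infty)$ be finite with $0\in H$, and put $N=|H\cap(0,T)|$. Suppose that at most $B$ points $g\in H\cap(0,A/\lambda]$ have $\lambda g\notin H$, and put*

$$E=\frac{B+1}{\ln\lambda}\Big(1+\ln\Big(1+\frac{T}{B+1}\Big)\Big).$$

*Then, with absolute implied constants:*

*(a) If $d(y,H)\le1/2$ on $[0,T]$, then $N\ge T+A(R_\infty(\lambda)-1)-O(E)$.*

*(b) In all cases, $12\int_0^Td(y,H)^2dy+2N\ge3T+3A(\Phi(\lambda)-1)-O(E)$.*

**Error Lower Bound.** We normalize errors by those of the integer format at unit scale. It has ceiling 2 for real or E4M3 scales, maximum error $1/(2K)$, and MSE $1/(12K^2)$ on uniform data.

**Theorem 4.6.** *Fix $c\in(1,2]$ and $\varepsilon>0$. Consider any sequence of triples $(G,\mathcal S,n)$ with MSE ceiling $c$, $K\to\infty$ and $n/\ln K\to\infty$. Let the $x_i$ be independent and uniform on $[0,1]$, with unit weights. With probability tending to 1, every real $s\in(0,c]$ satisfies*

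$$2K\max_id(x_i,sG)\ge R_\infty(c)-\varepsilon,\qquad \frac{12K^2}{n}\mathcal L(s)\ge R_2(c)-\varepsilon .$$

Since $s_{\rm base}\le1$, this covers every scale in the sweep. By the ceiling property, the second bound then holds throughout $\mathcal S$. The proof of the theorem uses the ceiling only on blocks whose optimal loss is zero. It therefore also applies to sweeps that promise merely a finite approximation ratio.

**Matching Codebooks.**

**Theorem 4.7.** *The following hold for real scales and every $n$.*

*(a) Let $c=2^{1/k}$ for an integer $k\ge1$. There are codebooks with $K\to\infty$, WMSE ceiling $c$, and $2K\max_{y\in[0,1]}d(y,G)\to R_\infty(c)$. The same holds for every scale set with $\mathcal S/c\subseteq\mathcal S$.*

*(b) Let $c\in(1,2]$. There are codebooks with $K\to\infty$, WMSE ceiling $c$, and*

$$12K^2\int_0^1d(y,G)^2dy\to\Big(1+\frac{F-1}{c}\Big)^3 .$$

*For $c\le7/5$, this limit equals $R_2(c)$.*

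These errors are attained at $s=1$, which lies in the sweep with probability tending to 1. All proofs are in Appendix A.

## 5 Results

Table 1 evaluates the two bounds. At ScaleSweep's own ceiling of $12/7$, every choice of element and scale format loses more than 7% in maximum error and 3% in MSE in the regime of Theorem 4.6. With real scales the price stays bounded as the ceiling tends to 1, where it equals $\ln4$ for maximum error and $F^3$ for MSE.

| Ceiling $c$ | Maximum error $R_\infty(c)$ | MSE $R_2(c)$ |
|:-:|:-:|:-:|
| $12/7$ | 1.072 | 1.030 |
| $\sqrt2$ | **1.172** | 1.076 |
| $7/5$ | 1.177 | **1.077** |
| $2^{1/4}$ | **1.273** | **1.091** |
| $c\to1$ | **1.386** | **1.109** |

*Table 1: Asymptotic lower bounds on the error relative to the integer format, for uniform data. Bold entries are matched by Theorem 4.7.*

## 6 Conclusion

We proved converses to the halving bound of ScaleSweep. For E4M3 scales and the codebooks of Theorem 4.2, halving is optimal under WMSE, and a lower ceiling requires a wider hole. Logarithmic or real scales remove this obstruction. A constant-factor price remains, which we determined at high resolution on uniform data: for maximum error at $c=2^{1/k}$, and for MSE at all $c\le7/5$.

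## Limitations

We study the upper end of ranges anchored at the block maximum, for symmetric codebooks containing zero. The results do not constrain adaptive pruning or ranges that work only on typical blocks. Theorem 4.6 is asymptotic, so the statements that apply at $n=16$ and four bits are those of Section 4.1. We do not determine the exact price outside the ranges in Theorem 4.7, and $R_2(c)$ exceeds 1 only for $c$ below about $1.89$.

## A Proofs

### A.1 Proof of Lemma 4.1

Let $s>2s_{\rm base}/(h+1/\lambda)$, so that each $y=x_i/s$ is below $(h+1/\lambda)/2$. If a level nearest to $y$ is at most $1/\lambda$, then it belongs to $G/\lambda$. Otherwise $d(y,G)=h-y>|y-1/\lambda|$, and $1/\lambda\in G/\lambda$. In both cases $d(y,G/\lambda)\le d(y,G)$. Hence $\mathcal L(s/\lambda)\le\mathcal L(s)$, and we repeat until the scale is in range. ∎

### A.2 Proof of Theorem 4.2

Let $P=G\cap(0,1/2]$. For each $m\in\{8,\dots,15\}$, the set $\mathcal S_8\cap(m/2,m)$ has seven elements, one for each other significand. Call $m$ *rigid* if none of these seven scales $s$ satisfies $mP\subseteq sG$.

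Suppose that no $m$ is rigid. Then each $m$ has a scale $s_m$, with significand $\sigma(m)\ne m$, such that $\lambda_m=m/s_m\in(1,2)$ and $\lambda_mP\subseteq G$.

**Four independent dilations.** Let $X$ be the rational span of the numbers $\ln\lambda_m$. We use the logarithms of the primes as coordinates. Around a cycle of $\sigma$ the significands cancel, so the product of the $\lambda_m$ on the cycle is a power of two greater than 1. Thus $\ln2\in X$.

Let $v_m$ be $\ln m$ modulo $\mathbb Q\ln2$. The eight vectors $v_m$ are distinct, and $X'=X/\mathbb Q\ln2$ is spanned by the differences $v_m-v_{\sigma(m)}$. Project $X'$ onto the coordinates of the primes $7,11,13$. These occur only in the significands $14,11,13$, respectively.

- For $m\in\{11,13,14\}$, the projection of $v_m-v_{\sigma(m)}$ is nonzero in the coordinate belonging to $m$, and has at most two nonzero coordinates. These three projections cannot all be proportional. So the image has dimension at least 2.
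- Among the other five significands, either $\sigma$ sends one to another, or two have the same image in $\{11,13,14\}$. In both cases $X'$ contains $v_m-v_{m'}\ne0$ for two of these five. So the kernel is nonzero.

Hence $\dim X\ge4$, and four of the $\lambda_m$ are multiplicatively independent.

**Counting levels.** Since $g_1\le2^{2-b}$, multiplying $g_1$ by at most $b-3$ of these dilations, with repetition, gives a number at most $1/2$. By induction, multiplying it by at most $b-2$ of them gives a level. Independence then yields $K\ge\binom{b+2}{4}$. For $b=3,\dots,9$ these values are

$$5,\ 15,\ 35,\ 70,\ 126,\ 210,\ 330,$$

and each exceeds $2^{b-1}-1$. This contradiction shows that some $m$ is rigid.

**The witness block.** Fix a rigid $m$. For each of its seven scales $s$, choose $p_s\in P$ with $mp_s\notin sG$. Take $y$ with $(1+2h)/4<y\le h$. Form a block from the seven entries $mp_s$, the entry $my$ with weight 1, and zeros. Then $s_{\rm base}=my$ and $\mathcal L(m)\le m^2(h-y)^2$.

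A scale $s\le m/2$ has error at least $m(y-1/2)>m(h-y)$ on the entry $my$. A scale $s\in\mathcal S_8\cap(m/2,m)$ has nonzero error on $mp_s$. If the seven entries $mp_s$ have large enough weights, then $m$ strictly beats every smaller scale. Every WMSE ceiling is therefore at least $1/y$, and we let $y$ decrease to $(1+2h)/4$.

For $y=h$ we have $\mathcal L(m)=0$, so unit weights suffice. This gives the MSE bound. ∎

### A.3 Proof of Corollary 4.3

The inequality $4/(1+2h)\le12/7$ gives $h\ge2/3$. Take $x_i=(15+i)/30$ for $0\le i\le15$. By the ceiling property it suffices to consider $s\le12/7$.

If $s\le9/10$, the entry 1 has error at least $1/10$. Otherwise $sG$ misses $(s/2,2s/3)$, whose midpoint $7s/12$ lies in $[1/2,1]$. Some entry is within $1/60$ of this midpoint, and its error is at least $s/12-1/60\ge7/120$. ∎

### A.4 Proof of Lemma 4.4

Let $P=G\cap(0,a]$. Each block $(a,p_1,\dots,p_{n-1})$ with all $p_i\in P$ has zero loss at scale 1, and hence at some scale $s\le ca$. Then $\lambda=1/s$ maps all its entries into $G$. Since $\lambda a$ is a nonzero level, $\lambda\le1/a$, and $\lambda$ takes at most $K$ values.

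One value of $\lambda$ therefore serves at least $|P|^{n-1}/K$ blocks. The fraction of $P$ that it maps into $G$ is at least $K^{-1/(n-1)}\ge1-\ln K/(n-1)$. ∎

### A.5 Proof of Lemma 4.5

We first build two potential functions that control the cost of splitting an interval. We then apply them to nested partitions obtained from $H$.

**Potential for the maximum error.** Let $W_\infty(\ell)=0$ for $\ell\le1$, and $W_\infty(\ell)=\ell\ln4-\ln(4\ell)$ for $\ell\ge1$. For $u\ge v>0$ we claim

$$W_\infty(u+v)\le W_\infty(u)+W_\infty(v)+\max\{0,\ln(u+v)\}.\tag{1}$$

This is trivial if $u+v\le1$. Otherwise there are three cases.

- If $v\ge1$, it reduces to $4uv\le(u+v)^2$.
- If $u\ge1>v$, it reduces to $4^v\le(u+v)^2/u$. This follows from $2^v\le1+v$, because the right side increases in $u\ge1$.
- If $u<1$, it reduces to $2^{\ell-1}\le\ell$ for $\ell=u+v\in(1,2)$, which holds by convexity.

**Potential for the MSE.** Put $\ell_*=z^{1/3}$ and

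$$V(\ell)=9F\ell-6\ln\ell-2-2\ln24 .$$

Let $W_2(\ell)=\ell^3$ for $\ell\le\ell_*$, and $W_2(\ell)=V(\ell)$ for $\ell\ge\ell_*$.

The definitions of $z$ and $F$ show that $\Delta(\ell)=\ell^3-V(\ell)$ satisfies $\Delta(\ell_*)=\Delta'(\ell_*)=0$. The derivative $\Delta'=3\ell^2+6/\ell-9F$ decreases on $(0,1]$ and increases on $[1,\infty)$. Hence $W_2'\le3\ell^2$ and $W_2\le\ell^3$ everywhere. It also follows that on $(0,\ell_*]$, the function $\Delta$ first rises and then falls to 0. At $v_1=3^{-1/3}$,

$$\Delta(v_1)=\tfrac73+2\ln8-9Fv_1>0.03 .$$

Therefore $W_2\ge V$ on $[v_1,\infty)$.

Let $\varphi(\gamma)=\min_{t\ge0}(2t+\gamma e^{-t})$. This equals $\gamma$ for $\gamma\le2$, and $2+2\ln(\gamma/2)$ for $\gamma\ge2$. For $u\ge v>0$ and $\gamma=3uv(u+v)$ we claim

$$W_2(u+v)\le W_2(u)+W_2(v)+\varphi(\gamma).\tag{2}$$

Note that $6v^3\le\gamma\le6u^3$. Also, $\gamma\ge2$ implies $(u+v)^3\ge8/3>z$, and so $W_2(u+v)=V(u+v)$.

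- If $\gamma\le2$, then $v\le v_1$ and $W_2(v)=v^3$. Hence $W_2(u+v)-W_2(u)\le(u+v)^3-u^3=W_2(v)+\gamma$.
- If $\gamma>2$ and $v\ge v_1$, then (2) follows from $W_2\ge V$ and
$$V(u+v)-V(u)-V(v)-\varphi(\gamma)=4\ln\frac{4uv}{(u+v)^2}\le0 .$$
- If $\gamma>2$ and $v<v_1$, then $u>v_1$. Fix $u$, and let $v_0<v$ be the value at which $\gamma=2$. As a function of $v\in[v_0,v_1]$, the left side of (2) minus the right side has second derivative $8/(u+v)^2+2/v^2-6v>0$. It is nonpositive at both endpoints by the previous cases, and hence throughout.

**Nested partitions.** For $j\ge0$ let $H_j=\lambda^jH\cap(A/\lambda,A)$. These sets are eventually empty. If $y\in H_{j+1}\setminus H_j$, then $y/\lambda^{j+1}$ is one of the at most $B$ exceptional points, and each exceptional point yields at most one such $y$.

Delete all these $y$ from $(A/\lambda,A)$. This leaves at most $B+1$ open *pieces*, of total length $A(1-1/\lambda)$. On each piece, $H_0\supseteq H_1\supseteq\cdots$. By concavity of the logarithm,

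$$\sum_{\text{pieces }I}\big(1+\ln(1+|I|)\big)\le E\ln\lambda.\tag{3}$$

For an open interval $I$ inside a piece, let $\nu(I)=\sum_j|H_j\cap I|$. The sum of $\nu$ over the pieces is at most $|H\cap(0,A)|$.

Let $D$ be the least index with $H_D\cap I=\emptyset$. If $D\ge1$, split $I$ at a point of $H_{D-1}\cap I$ into open intervals $I',I''$ of lengths $u,v$. That point lies in exactly $H_0,\dots,H_{D-1}$, so

$$\nu(I)=\nu(I')+\nu(I'')+D.\tag{4}$$

Both inductions below are on $|H_0\cap I|$.

**Part (a).** The interval $\lambda^{-D}I\subset(0,T)$ misses $H$, so $|I|\le\lambda^D$. If $D=0$, this gives $W_\infty(|I|)=0$. Induction with (1) and (4) now gives $\nu(I)\ln\lambda\ge W_\infty(|I|)$.

We have $W_\infty(\ell)\ge\ell\ln4-O(1+\ln(1+\ell))$. Summing over the pieces and using (3) yields

$$|H\cap(0,A)|\ge AR_\infty(\lambda)-O(E).$$

Adding $|H\cap(A,T)|\ge T-A-1$ proves (a).

**Part (b).** Put $q=\lambda^{-3}$, $\theta=3\ln\lambda$ and $\beta=\theta/(1-q)$. Let $Q_j(I)$ be the sum of the cubed lengths of the intervals into which $H_j$ cuts $I$, and define

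$$J(I)=2\nu(I)+\sum_{j\ge0}q^jQ_j(I).$$

A gap of length $\ell$ contributes $\ell^3$ to $12\int d^2$, and adding endpoints to $H$ can only decrease distances. Hence $q^jQ_j(I)\le12\int_{\lambda^{-j}I}d(y,H)^2dy$. The intervals $\lambda^{-j}I$, over all $j$ and all pieces, are disjoint. Therefore

$$\sum_{\text{pieces }I}J(I)\le12\int_0^Ad(y,H)^2dy+2|H\cap(0,A)|.\tag{5}$$

If $D=0$, then $\theta J(I)=\beta|I|^3\ge W_2(\beta^{1/3}|I|)$. If $D\ge1$, then $Q_j(I)-Q_j(I')-Q_j(I'')$ equals 0 for $j<D$, and equals $3uv(u+v)$ for $j\ge D$. With $t=\theta D$,

$$\theta J(I)=\theta J(I')+\theta J(I'')+2t+3\beta uv(u+v)e^{-t}.$$

Induction with (2), applied to $\beta^{1/3}u$ and $\beta^{1/3}v$, gives $\theta J(I)\ge W_2(\beta^{1/3}|I|)$.

Now $W_2(\ell)\ge9F\ell-O(1+\ln(1+\ell))$, and $\beta$ is bounded for $\lambda\le3$. By (3), the left side of (5) is at least

$$3F\rho A-O(E),\qquad\text{where }\rho=\beta^{1/3}\,\frac{1-1/\lambda}{\ln\lambda}.$$

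Put $\kappa=(\ln^2\lambda)/12$. The series for $\cosh$ gives $\lambda+1/\lambda-2\ge(1+\kappa)\ln^2\lambda$, so

$$\rho^{-3}=\frac{\ln^2\lambda}{3}+\frac{\ln^2\lambda}{\lambda+1/\lambda-2}\le4\kappa+\frac1{1+\kappa}\le(1+\kappa)^3 .$$

Thus $F\rho\ge F(1-\kappa)=\Phi(\lambda)$.

Finally, apply $\ell^3+2\ge3\ell$ to the intervals into which $H$ cuts $(A,T)$. This gives

$$12\int_A^Td(y,H)^2dy+2|H\cap(A,T)|\ge3(T-A)-2 .$$

Adding the two estimates proves (b). ∎

### A.6 Proof of Theorem 4.6

**Notation.** Fix $\eta\in(0,1/20]$ and put $\alpha=1/c-3\eta$, so that $1/\alpha<3$. Let $T=\tau K$ and $H=TsG$. The constant $\tau$ and a test function $f$ are chosen as follows.

- For the maximum error, $1/\tau=R_\infty(1/\alpha)-\eta$ and $f(r)=\min\{1,\max\{0,r-\tfrac12+\eta\}\}$.
- For the MSE, $1/\tau=R_2(c)^{1/3}$ and $f(r)=\min\{r,C\}^2$, where $C=\eta^{-2}$.

Define

$$\mu(s)=\frac1T\int_0^Tf(d(y,H))\,dy,\qquad\hat\mu(s)=\frac1n\sum_if(d(Tx_i,H)).$$

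**Concentration.** Both functions are $O_\eta(K)$-Lipschitz in $s$. By Hoeffding (1963), a mean of $n$ independent variables in $[0,M]$ deviates from its expectation by $\delta$ or more with probability at most $2e^{-2n\delta^2/M^2}$. Take a union bound over a grid of $O_{\eta,\delta}(K)$ scales. Since $n/\ln K\to\infty$, we get $\sup_{0<s\le c}|\hat\mu(s)-\mu(s)|\to0$ in probability.

**Choice of dilation.** Call $s$ *regular* if $H$ meets every closed subinterval of $[0,T]$ of length $\eta T$. If $s$ is not regular, then $\mu(s)\ge\eta\sup f-o(1)$.

If $s\le c$ is regular, then $s\ge1-\eta$, and some level $a$ has $sa\in[s/c-2\eta,\,s/c-\eta]$. It follows that $a\ge\alpha$, $sa\ge\alpha$ and $ca\le1-\eta$. Lemma 4.4 supplies a dilation $\lambda\in[1+\eta,1/\alpha]$.

Put $A=\lambda\alpha T\le T$. The points of $H$ in $(0,A/\lambda]$ come from levels at most $a$. Hence Lemma 4.5 applies with $B=o(K)$, and so with $E=o(K)$, uniformly in $s$.

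**Maximum error.** Suppose that $\mu(s)\to0$ along some subsequence and some choice of scales $s\le c$. These scales are eventually regular, and the set $\{y\in[0,T]:d(y,H)>(1-\eta)/2\}$ has measure $o(K)$.

Let $Z$ be a maximal $\tfrac12$-separated subset of $\{y\in[0,T]:d(y,H)>1/2\}$. The $\eta/2$-neighborhoods of its points in $[0,T]$ are disjoint and lie in the set above, so $|Z|=o(K)$. The set $H\cup Z$ satisfies the hypothesis of Lemma 4.5(a), still with $B=o(K)$. Dividing its conclusion by $T$ gives

$$1/\tau\ge1+\alpha\lambda(R_\infty(\lambda)-1)-o(1).$$

For $\lambda\ge1$, the function $\lambda(R_\infty(\lambda)-1)=\ln4\int_0^1\lambda^tdt-\lambda$ has derivative at most $\ln2-1<0$. The right side is therefore at least $R_\infty(1/\alpha)-o(1)$, which contradicts the choice of $\tau$.

Thus $\inf_s\mu(s)$ is eventually bounded away from 0. With probability tending to 1, we then have $\hat\mu(s)>0$ for all $s\le c$. This means that $2K\max_id(x_i,sG)>(1-2\eta)/\tau$, and the right side tends to $R_\infty(c)$ as $\eta\to0$.

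**MSE.** For regular $s$, let

$$Z=\{iC\lambda^j:i\ge1,\ j\ge0\}\cap(0,T],$$

where $i$ and $j$ are integers. Then $|Z|\le T/(C(1-1/\lambda))=O(\eta T)$. Adding $Z$ to $H$ creates no exceptional points, and $d(y,H\cup Z)\le\min\{d(y,H),C\}$ on $[0,T]$. Lemma 4.5(b), applied to $H\cup Z$, gives

$$12\mu(s)+2/\tau\ge3+3\alpha\lambda(\Phi(\lambda)-1)-O(\eta)-o(1).$$

The derivative of $\lambda(\Phi(\lambda)-1)$ is $F-1-F(\ln^2\lambda+2\ln\lambda)/12$, which decreases for $\lambda\ge1$. So the minimum over $[1,1/\alpha]$ is at an endpoint, and

$$1+\alpha\lambda(\Phi(\lambda)-1)\ge\min\{1+\alpha(F-1),\Phi(1/\alpha)\}\ge1/\tau-O(\eta).$$

Hence $12\mu(s)\ge1/\tau-O(\eta)-o(1)$. This also holds when $s$ is not regular, since then $\mu(s)\ge\eta^{-3}-o(1)$. With probability tending to 1, every $s\le c$ therefore satisfies

$$\frac{12K^2}{n}\mathcal L(s)\ge\frac{12\hat\mu(s)}{\tau^2}\ge R_2(c)-O(\eta).$$

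Taking $\eta$ small completes the proof. ∎

### A.7 Proof of Theorem 4.7

**Layered codebooks.** Fix $\lambda=2^{1/k}$ and an integer $j_0\ge1$, and let $M=2^r$ with $r\to\infty$. For $j\ge0$, cut the layer $(\lambda^{-j-1},\lambda^{-j}]$ into $M_j$ equal cells and take their right endpoints as levels.

The first $j_0$ layers have $M_j=M$. The next $k$ layers have $M/2$, the next $k$ have $M/4$, and so on until $M_j$ reaches 1, where it stays. Stop with the first layer that has $M_j=1$ and $\lambda^{-j}\le(1-1/\lambda)/M$, and add the level 0.

The resulting codebook $G_0$ has $N=(j_0+k)M+O(r)$ nonzero levels. Since $M_{j+1}$ divides $M_j$, we have $\lambda g\in G_0$ for every level $g\le1/\lambda$.

**Part (a).** Take $\lambda=c$ and $j_0=k$. Lemma 4.1 gives the ceiling. Since $M_j\ge M\lambda^{-j}$, the largest gap is $(1-1/\lambda)/M$. Its product with $N$ tends to $2k(1-1/c)=R_\infty(c)$.

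**Part (b).** Put $\xi=\lambda^{-3j_0}$, and let $Q$ be the sum of the cubed gaps of $G_0$. Summing over the first $j_0$ layers and then over each group of $k$ layers gives

$$M^2Q\to\frac{(1-1/\lambda)^3}{1-\lambda^{-3}}\Big(1-\xi+\frac78\,\xi\sum_{i\ge1}\frac{4^i}{8^{i-1}}\Big)=\frac{(1-1/\lambda)^3}{1-\lambda^{-3}}\,(1+6\xi).$$

Write $F_k^3=\lim_rN^2Q$. Choose $j_0=j_0(k)$ so that $\xi\to1/(3z)$ as $k\to\infty$. Since $(j_0+k)\ln\lambda=\frac13\ln(8/\xi)$,

$$F_k^3\to\frac{\ln^2(24z)}{27}\Big(1+\frac2z\Big)=\frac{(z+2)^3}{27z}=F^3 .$$

Take $k$ large enough that $A=\lambda/c<1$. Let $G$ consist of $AG_0$ together with the right endpoints of $\lceil N(1-A)/(F_kA)\rceil$ equal cells of $(A,1]$. As $r\to\infty$,

$$K\sim\frac{N}{F_kA}\,(F_kA+1-A),\qquad12\int_0^1d(y,G)^2dy\sim\Big(\frac{F_kA}{N}\Big)^2(F_kA+1-A).$$

Thus $12K^2\int_0^1d(y,G)^2dy\to(1+A(F_k-1))^3$. Letting $k\to\infty$ along a diagonal sequence gives the stated limit.

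The point $1/c=A/\lambda$ is a level of $G$. If $s>c\,s_{\rm base}$, then every $x_i/s$ has a nearest level at most $1/c$, and that level belongs to $G/\lambda$. Hence $\mathcal L(s/\lambda)\le\mathcal L(s)$ for all weights. Repeating this step shows that $c$ is a WMSE ceiling.

**The range $c\le7/5$.** With $t=\ln c$, the first term in the definition of $R_2(c)$ is the minimum exactly when

$$Ft^2/12\le(F-1)(1-e^{-t}).$$

The left side is convex, the right side is concave, and they agree at $t=0$. At $t=\ln(7/5)$, the left side is below $0.0098$ and the right side is above $0.0099$. The inequality therefore holds for all $1<c\le7/5$. ∎
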